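# Scaled harmonic model predictive control for tracking arbitrary trajectories of constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic model predictive control (HMPC) is known to be asymptotically stable when the reference is a sinusoid with the frequency built into the controller. This article removes that restriction by adding one scalar decision variable. We consider controllable linear systems with bounded polyhedral constraints and a horizon no shorter than the controllability index. The new controller converges exponentially to every admissible state-input trajectory, from the whole feasibility region of HMPC. It reads only the present value of the trajectory, which may be aperiodic and may touch the constraints, and neither its size nor its rate depends on that trajectory. For references that need not be admissible, a closed-form filter with $O(\log(1/\delta))$ samples of preview gives recursive feasibility and exponential stability. The error of the limit is within a constant factor of the best among all trajectories with constraint margin $\delta$. Without preview, a horizon of order $\log(1/\delta)$ gives a factor of order $1/\delta$, up to logarithms. A second-order example shows that, for the peak error, no controller can improve the order of this preview or the exponent of this factor.

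## I. Introduction

Artificial references allow model predictive control (MPC) to remain feasible when its target changes or cannot be reached. They were introduced for set-points in [2] and extended to periodic references in [3], where the optimization problem grows with the period. In [4], exponential stability is proved for nonlinear systems and periodic targets, and non-periodic targets are named as an open topic. A general reachable trajectory can also be tracked by placing a terminal constraint around it [4, Theorem 3]. That approach needs its future values, a positive distance to the constraints, and an initial state from which the terminal constraint can be met.

Harmonic MPC (HMPC) [5] uses a sinusoid as the artificial reference. Krupa, Limon, Bemporad and Alamo [1, Theorem 2] prove that, for a sinusoidal reference of the same frequency, HMPC asymptotically stabilizes the best admissible sinusoid. The size of their problem does not depend on the period. For other references they propose a local sinusoidal fit, without a convergence guarantee. Han et al. [6] obtain asymptotic convergence to admissible references generated by a known linear exosystem, with an artificial reference and a terminal set designed for that exosystem. Di Cairano and Borrelli [7] allow a generator with an unknown input and guarantee a bounded error.

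In this paper we prove an extension of [1, Theorem 2] that needs no model of the reference. The system is linear, controllable and undisturbed, the constraint set is bounded, and the horizon condition is that of [1]. The results are as follows.

1. With one additional scalar variable, HMPC converges exponentially to every admissible trajectory, without preview and at a rate common to all of them. A positive constraint margin gives exponential stability. The controller of [1] is a special case (Theorem 2 and Corollary 1).
2. With $O(\log(1/\delta))$ samples of preview, the reference can be any signal. The closed loop is exponentially stable about a trajectory that is optimal, up to a factor independent of $\delta$, among all trajectories with margin $\delta$ (Theorem 3).
3. Without preview, any signal is still allowed, and with a horizon of order $\log(1/\delta)$ the factor is $1/\delta$ up to logarithms (Theorem 4). For the peak error, this exponent and the logarithmic preview are both necessary in general (Theorem 5).

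Several ingredients are borrowed. Splitting the state into parts that share the constraints is the idea of interpolation-based control [8], [9], which has been applied to tracking in [10]. See also [11] for references that tend to a constant. Terminal sets are scaled online in [12], [4], [6]. Moving the artificial reference slightly towards its optimum is the usual stability argument [2], [4]. Our contribution to that argument is a scaling under which the available margin and the distance to the target shrink together, so that the estimates stay uniform as the margin vanishes. Our filter adapts the look-ahead limiter of audio processing. Exponential benefits of preview are known without constraints [13], and with constraints under sensitivity hypotheses [14], which we do not need.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $\|v\|_W^2=v^\top Wv$. The integers from $i$ to $j$ are denoted by $\mathbb Z_i^j$. The state and input parts of a pair $v$ are $v_x$ and $v_u$. For pairs named $z$ we write $z=(x,u)$. For a sequence, $\|v\|_q$ is the $\ell_q$ norm of $t\mapsto\|v(t)\|$.

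## II. Admissible trajectories and harmonic signals

Let $H=[A\;\,B]$ and consider

$$x(t+1)=Ax(t)+Bu(t)=Hz(t), \tag{1}$$

$$z(t)\in\mathcal Z=\{(x,u):\underline y\le Ex+Fu\le\overline y\}. \tag{2}$$

**Definition 1 (Trajectories and margin).** A *signal* is any sequence $v(t)$, $t\ge0$, of state-input pairs. Its *defect* is $\partial v(t)=Hv(t)-v_x(t+1)$. A *trajectory* is a signal with zero defect. A trajectory has *margin* $\delta\in[0,1)$ if it stays in $(1-\delta)\mathcal Z$, and is *admissible* if it stays in $\mathcal Z$.

Fix a frequency $w>0$. For $\theta=(z_e,z_s,z_c)$, let

$$h^k(\theta)=z_e+z_s\sin(wk)+z_c\cos(wk),$$

$$\mathcal T\theta=(z_e,\;z_s\cos w-z_c\sin w,\;z_s\sin w+z_c\cos w).$$

Write $y_e=Ex_e+Fu_e$, and define $y_s$, $y_c$ likewise. For $\sigma>0$, let $\Theta$ be the set of $\theta$ satisfying

$$Hz_e=x_e,\qquad Hz_s=x_s\cos w-x_c\sin w,\qquad Hz_c=x_s\sin w+x_c\cos w, \tag{3a}$$

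$$\underline y_{(i)}+\sigma\le y_{e(i)}\pm\|(y_{s(i)},y_{c(i)})\|\le\overline y_{(i)}-\sigma\quad\text{for every row } i. \tag{3b}$$

This is the set $\mathcal D\cap\mathcal C_\sigma$ of [1]. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is controllable with controllability index $\nu$, the horizon satisfies $N\ge\nu$, the set $\Theta$ is nonempty, and $\mathcal Z$ is bounded.

If $\theta\in\Theta$, then $(z_e,0,0)\in\Theta$. We place the origin at one such steady state $z_e$, so that $0\in\Theta$. Let $\Delta=\max_{z\in\mathcal Z}\|z\|$ and $\beta=\sigma/\|[E\;\,F]\|$.

**Proposition 1.** The set $\Theta$ is compact and convex, and $\mathcal T\Theta=\Theta$. For $\theta\in\Theta$, the blocks $z_e,z_s,z_c$ have norm at most $\Delta$, and for all $k$

$$h^k(\mathcal T\theta)=h^{k+1}(\theta),\qquad Hh^k(\theta)=h_x^{k+1}(\theta),\qquad h^k(\theta)+\beta\mathbb B\subseteq\mathcal Z.$$

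*Proof.* These facts are essentially those of [1, §II]. The identities follow from the addition formulas and (3a). The inclusion follows from (3b) and the Cauchy–Schwarz inequality. Rotating $(z_s,z_c)$ preserves (3). Finally, $z_e$, $z_e\pm z_s$ and $z_e\pm z_c$ belong to $\mathcal Z$, which bounds the blocks. ∎

**Definition 2 (Plan).** A *plan of scale* $\mu\ge0$ *from* $x^0$ is a tuple $(z^0,\dots,z^{N-1},\theta,\mu)$ with

$$x^{k+1}=Hz^k,\quad z^k\in\mu\mathcal Z\quad(k\in\mathbb Z_0^{N-1}),\qquad x^N=h_x^N(\theta),\qquad\theta\in\mu\Theta. \tag{4}$$

We denote by $\mathcal X_N$ and $\mathcal Z_N$ the sets of all $x^0$ and of all $z^0$ in plans of scale $1$.

Both sets are compact and convex, and $\mathcal X_N$ is the feasibility region of HMPC. By convexity, plans can be added and multiplied by nonnegative numbers. By Proposition 1, the *shift*

$$(z^1,\dots,z^{N-1},h^N(\theta),\mathcal T\theta,\mu)$$

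of a plan is a plan from $Hz^0$. In particular, $H\mathcal Z_N\subseteq\mathcal X_N$.

By the Brunovský form [15], there is a gain $K$ with $(A+BK)^\nu=0$. We fix one and set

$$\Phi_j=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^j,\qquad\Gamma=\sum_{j=0}^{\nu-1}\|\Phi_j\|,\qquad\varepsilon=\beta/\Gamma.$$

## III. Scaled HMPC for trajectory tracking

The controller receives a *guide* $g(t)\in\mathcal Z$. It lets a fraction $1-\mu$ of the guide pass directly to the system, and runs HMPC on the rest of the state with the remaining fraction $\mu$ of the constraints. Since $(1-\mu)\mathcal Z+\mu\mathcal Z=\mathcal Z$, the prediction is safe for every admissible continuation of the guide. No future value of the guide is therefore needed.

Let $W=\operatorname{diag}(Q,R)$ and $T=\operatorname{diag}(T_e,S_e,T_h,S_h,T_h,S_h)$ collect the positive definite weights of [1]. The map $\mathcal T$ preserves $\|\cdot\|_T$. Given $\gamma>0$, $\underline\mu\in[0,1]$ and a harmonic target $\theta_r(t)$, *scaled HMPC* solves

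$$\begin{aligned}\min_{z^0,\dots,z^{N-1},\theta,\mu}\quad&\sum_{k=0}^{N-1}\|z^k-h^k(\theta)\|_W^2+\|\theta-\theta_r(t)\|_T^2+\gamma\mu^2\\ \text{s.t.}\quad&x^0=x(t)-(1-\mu)g_x(t),\qquad(4),\qquad\underline\mu\le\mu\le1.\end{aligned}\tag{5}$$

The cost is strictly convex, so the minimizer is unique. We mark it with a star. The applied input is $u(t)=(1-\mu^*)g_u(t)+u^{0*}$, so that

$$z(t)=(1-\mu^*)g(t)+z^{0*}. \tag{6}$$

For $\underline\mu=1$ the guide drops out and (5) is the controller of [1].

From now on, $C$, $c$ and $c_i$ denote positive constants that depend only on the system, the constraints, $\sigma$, $K$ and the weights, unless stated otherwise. They never depend on $w$, $N$, $\underline\mu$, the margin, the preview length, the guide or the initial state. The value of $C$ may change between occurrences.

### A. Properties of the scaled HMPC formulation

The proofs of the results below are in the Appendix.

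**Definition 3 (Optimal reachable reference).** Let $(\mathring\mu(t),\mathring\theta(t))$ minimize $\|\theta-\theta_r(t)\|_T^2+\gamma\mu^2$ over

$$\mathcal A=\{(\mu,\theta):\underline\mu\le\mu\le1,\ \theta\in\mu\Theta\}.$$

The *optimal reachable reference* is $\mathring z(t)=(1-\mathring\mu(t))g(t)+h^0(\mathring\theta(t))$.

Suppose that $\theta_r(t+1)=\mathcal T\theta_r(t)$. Because $\mathcal T$ is an isometry that preserves $\Theta$, the scale $\mathring\mu$ is constant and $\mathring\theta(t+1)=\mathcal T\mathring\theta(t)$. Hence $\mathring z$ is an admissible trajectory whenever $g$ is.

**Theorem 1 (Recursive feasibility).** Problem (5) is feasible whenever $x(t)\in\mathcal X_N$. For any sequence $\theta_r$, it is feasible for all $t$, and (2) holds, in each of these cases:

(a) $g$ is an admissible trajectory and (5) is feasible at $t=0$.

(b) $g$ is any signal with values in $\mathcal Z_N$ and $x(0)\in\mathcal X_N$. In this case $x(t)\in\mathcal X_N$ for all $t$.

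**Theorem 2 (Exponential convergence and stability).** Let Assumption 1 hold and let $\kappa\ge0$. There are constants $C$ and $c\le1/2$, which also depend on $\kappa$, with the following property. Let $g$ be any admissible trajectory, let $\theta_r(t+1)=\mathcal T\theta_r(t)$ with $\|\theta_r(0)\|_T\le\kappa\underline\mu$, and let (5) be feasible at $t=0$. Then, with $\rho=1-c/N$,

$$\|z(t)-\mathring z(t)\|\le C\sqrt N\,\rho^t\min\left\{1,\frac{\|x(0)-\mathring x(0)\|}{\underline\mu}\right\},\qquad t\ge0. \tag{7}$$

For $\underline\mu=0$, the minimum is read as $1$.

For $\underline\mu=1$, every harmonic reference satisfies the hypothesis for some $\kappa$, and (7) is [1, Theorem 2] with an exponential bound. Taking $\theta_r=0$ instead gives $\mathring z=(1-\underline\mu)g$ and the following result. From here on, $\rho$ is the rate for $\kappa=0$.

**Corollary 1.** Let $r$ be any trajectory with margin $\delta\in[0,1)$. Take $\underline\mu=\delta$, $g=r/(1-\delta)$ and $\theta_r=0$. For every $x(0)\in\mathcal X_N$, the constraints hold and

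$$\|z(t)-r(t)\|\le C\sqrt N\rho^t.$$

If $\delta>0$, the bound (7) holds with $\mathring z=r$, so $r$ is exponentially stable.

The reference need not be periodic or stay in $\mathcal X_N$. The case $\delta=0$ includes trajectories with active constraints, so $\sigma$ no longer limits what can be tracked.

**Remark 1.** Boundedness of $\mathcal Z$ is not assumed in [1]. It can be dropped if $\underline\mu>0$ and the guide is bounded, which covers the setting of [1]. Then $\mathring z$ is still stable and the convergence is still exponential, with constants that depend on the initial cost, on $\underline\mu$ and on the bound on the guide.

### B. Numerically solving the scaled HMPC formulation

The conditions $z^k\in\mu\mathcal Z$ and $\theta\in\mu\Theta$ are obtained by multiplying the constant bounds in (2) and (3b) by $\mu$. Thus (5) is a convex quadratic problem with as many second-order cones as HMPC. It has one more variable and two more scalar bounds. No invariant set is computed.

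## IV. Tracking arbitrary references

We now let the reference $r$ be any signal. It may jump, violate the constraints and violate the dynamics. We fix $\delta\in(0,1/2]$ and $\theta_r=0$, and construct a guide from $r$. A controller has *preview* $M$ if it knows $r(0),\dots,r(t+M)$ at time $t$.

### A. Tracking with preview

Let $c_0=4\Gamma/\beta$. Fix $\eta\in(0,1)$ with $\eta^\nu\ge1/2$ and $\eta^{-1}-1\le\beta/(8\Gamma\Delta)$. Let $\psi(z)=\min\{s\ge0:z\in s\mathcal Z\}$, which is a maximum of finitely many linear functions. For $M\in\{0,1,\dots,\infty\}$, define

$$\begin{aligned}
p(t)&=\frac{r(t)}{\max\{1,\psi(r(t))/(1-\delta)\}},\\
m_M(t)&=\max\Big\{\frac\delta2,\ c_0\sup_{s\ge0,\ |s-t|<M}\eta^{|s-t|}\|\partial p(s)\|\Big\},\\
v_M(t)&=\frac{p(t)}{1-\delta+m_M(t)},\\
g_M(t)&=v_M(t)+\sum_{j=1}^{\min\{\nu,t\}}\Phi_{j-1}\,\partial v_M(t-j),\qquad \hat r_M=(1-\delta/2)\,g_M.
\end{aligned}\tag{8}$$

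An empty supremum is zero. The filter saturates the reference, attenuates it around each defect, and repairs the dynamics by deadbeat feedback. Attenuation frees a margin that allows faster attenuation, which is why $m_M$ may change geometrically. The filter uses preview $M$ and solves no optimization problem.

Let $M_\delta$ be the least nonnegative integer with

$$c_0(\|H\|+1)\Delta\,\eta^{M_\delta}\le\delta/2.$$

Then $M_\delta\le C\log(2/\delta)$.

**Lemma 1.** For every signal $r$:

(i) $g_\infty$ is an admissible trajectory, and $g_M=g_\infty$ for $M\ge M_\delta$.

(ii) For every trajectory $\zeta$ with margin $\delta$ and every finite $M$,

$$\|\hat r_\infty(t)-\zeta(t)\|\le C\sup_{s\ge0}\eta^{|s-t|}\|r(s)-\zeta(s)\|, \tag{9}$$

$$\|\hat r_M-\hat r_\infty\|_\infty\le C\eta^M\|r-\zeta\|_\infty. \tag{10}$$

**Theorem 3 (Arbitrary references with preview).** Let Assumption 1 hold. Take $M=M_\delta$, $g=g_M$ and $\underline\mu=\delta/2$. For every signal $r$ and every $x(0)\in\mathcal X_N$, problem (5) is always feasible, the constraints hold, and (7) holds with $\mathring z=\hat r_M$. Moreover, for all $q\in[1,\infty]$,

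$$\|\mathring z-r\|_q\le C\inf\{\|\zeta-r\|_q:\ \zeta\text{ is a trajectory with margin }\delta\}. \tag{11}$$

If $r$ is bounded, the same comparison holds for the long-run mean-square error. If $r$ is periodic, then $\mathring z$ has the same period for $t\ge M+\nu$.

In particular, $\mathring z=r$ when $r$ is a trajectory with margin $\delta$. The horizon can be $N=\nu$ for every $\delta$.

### B. Tracking without preview

Without preview, we obtain the guide by a projection. This is a second convex problem of the size of HMPC.

**Theorem 4 (Arbitrary references without preview).** Let Assumption 1 hold. Take $\underline\mu=0$, and let $g(t)$ be the Euclidean projection of $r(t)$ onto $(1-\delta)\mathcal Z_N$. For every signal $r$ and every $x(0)\in\mathcal X_N$, problem (5) is always feasible and the constraints hold. For every trajectory $\zeta$ with values in $(1-\delta)\mathcal Z_N$,

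$$\|z(t)-\zeta(t)\|\le\frac{C\sqrt N}{\delta}\Big(\rho^t\|x(0)-\zeta_x(0)\|+\sum_{s=0}^t\rho^{t-s}\|r(s)-\zeta(s)\|\Big). \tag{12}$$

Every controller that uses the constraints of HMPC produces $z(t)\in\mathcal Z_N$, whatever its cost and its preview. Up to the factor $1-\delta$, Theorem 4 therefore covers all trajectories that such a controller can produce. With a logarithmic horizon it covers all trajectories with a given margin.

**Proposition 2.** If $N\ge N_\delta:=M_\delta+\nu+1$, every trajectory with margin $\delta$ takes its values in $(1-\delta/2)\mathcal Z_N$.

### C. The preview that is needed

Let $x(0)=0$ and consider references with $r_x(0)=0$. A deterministic controller has *gain* $G$ if, for all such references, it satisfies the constraints and

$$\|z-\zeta\|_\infty\le G\|r-\zeta\|_\infty$$

for every trajectory $\zeta$ with margin $\delta$ and $\zeta_x(0)=0$. Let $\mathcal G(M,\delta)$ be the infimum of the gains of all controllers with preview $M$. No limit is placed on their memory or computation.

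**Theorem 5 (Preview and margin).**

(i) Under Assumption 1, for all $M\ge0$ and $\delta\in(0,1/2]$,

$$\mathcal G(M,\delta)\le C\Big(1+\frac{\eta^M\log^{3/2}(2/\delta)}{\delta}\Big).$$

Scaled HMPC attains this bound with $N=N_{\delta/2}$. For $M\ge M_\delta$, it attains a gain of at most $C$ with $N=\nu$.

(ii) For the system

$$x_{(1)}^+=2x_{(1)}-x_{(2)},\qquad x_{(2)}^+=2x_{(2)}-u,\qquad\mathcal Z=[-1,1]^3, \tag{13}$$

and for all $M\ge0$ and $\delta\in(0,1/8]$,

$$\mathcal G(M,\delta)\ge\frac{2^{-M}}{64\,\delta\log_2^2(2/\delta)}.$$

For (13), the best gain without preview is therefore $\delta^{-1+o(1)}$. A preview of order $\log(1/\delta)$ is necessary and sufficient for the gain to stay bounded as $\delta\to0$.

## V. Case study

We give two analytical comparisons with the controller of [1].

### A. Tracking a non-admissible harmonic reference

Take $x^+=u$ and $\mathcal Z=[-1,1]^2$, with $w/\pi$ irrational. For $\alpha\in(0,1/2]$, let

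$$r(t)=(1+\alpha)\big(\cos(w(t-1)),\cos(wt)\big).$$

HMPC converges to a sinusoid of amplitude at most $1$. Its long-run mean-square error is thus at least $\alpha^2/2$, for all weights.

Clipping both components of $r$ at $\pm(1-\alpha)$ gives a trajectory with margin $\alpha$. Each component changes by at most $2\alpha$. By equidistribution of the phases, it changes on a fraction $O(\sqrt\alpha)$ of the samples. Theorem 3 with $\delta=\alpha$ therefore gives a mean-square error of $O(\alpha^{5/2})$. The improvement factor is unbounded as $\alpha\to0$, even though the reference is of the type treated in [1].

### B. Tracking an admissible periodic reference

Solving (13) backwards shows that its bounded trajectories are exactly those given by a bounded input and

$$x_{(1)}(t)=\sum_{j\ge0}(j+1)2^{-j-2}u(t+j),\qquad x_{(2)}(t)=\sum_{j\ge0}2^{-j-1}u(t+j). \tag{14}$$

Both sets of weights sum to one, so $|u|\le1-\delta$ gives margin $\delta$. Put $\omega_j=1-u(t+j)$. By (14), the sums $\sum_j2^{-j}\omega_j$ and $\sum_jj2^{-j}\omega_j$ are affine functions of $x(t)$.

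Let $x(t)\in\mathcal X_N$, and continue a plan from it by its harmonic signal. Then $\omega_j\ge0$. For $j\ge N$, this sequence obeys a third-order recurrence whose roots lie on the unit circle. Hence $\omega_{N+i}$ is at most an absolute constant times $(i+1)^2\max\{\omega_N,\omega_{N+1},\omega_{N+2}\}$. Summing gives an absolute constant $k_0$ such that

$$\sum_{j\ge0}(j-N)2^{-j}\omega_j\le k_0\sum_{j\ge0}2^{-j}\omega_j. \tag{15}$$

Thus $\mathcal X_N$ lies in a closed half-plane that does not depend on $w$ or $\sigma$.

Choose an integer $k>N+k_0$. Let $u(t)=0$ when $t\equiv k\pmod{k+1}$ and $u(t)=1$ otherwise. The periodic trajectory (14) violates (15) at every multiple of $k+1$. So does its multiple $r$ by $1-\delta$, for small $\delta>0$.

HMPC with horizon $N$ keeps its state in $\mathcal X_N$. It therefore cannot converge to $r$, for any $w$, $\sigma$, weights or local harmonic approximation. By Corollary 1, scaled HMPC makes $r$ exponentially stable with horizon $2$.

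## VI. Conclusions

For controllable linear systems with bounded polyhedral constraints, one scaling variable extends the convergence guarantee of HMPC from sinusoids of one frequency to all admissible trajectories. The horizon condition is unchanged, the feasibility region is retained, and the rate is exponential and uniform. Arbitrary signals are tracked within a constant factor of the best trajectory with margin $\delta$, using a preview whose order $\log(1/\delta)$ cannot be reduced in general.

The results concern the nominal system and state-input references. We have not optimized the constants or tested the controller numerically. The bounds of Theorem 5 differ in their logarithmic factors and in the base of the exponential.

## Appendix

**Proof of Theorem 1.** If $x(t)\in\mathcal X_N$, take $\mu=1$. Whenever (5) is feasible, (6) and convexity give $z(t)\in\mathcal Z$.

In case (a), $x(t+1)=(1-\mu^*)g_x(t+1)+Hz^{0*}$, so the shifted optimal plan is feasible at $t+1$.

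In case (b), $z^{0*}\in\mu^*\mathcal Z_N$, so (6) gives $z(t)\in\mathcal Z_N$. Hence $x(t+1)\in H\mathcal Z_N\subseteq\mathcal X_N$. ∎

The stability proofs use the following notation at a fixed time. Write $a=(\mu,\theta)$, $|a|^2=\gamma\mu^2+\|\theta\|_T^2$ and $a_r=(0,\theta_r)$. The point $\mathring a=(\mathring\mu,\mathring\theta)$ is the projection of $a_r$ onto the convex set $\mathcal A$ in this norm. Define

$$\Omega(a)=|a-a_r|^2-|\mathring a-a_r|^2,\qquad\varphi(a)=(1-\mu)g+h^0(\theta).$$

The function $\Omega$ is convex, vanishes at $\mathring a$, and satisfies $\Omega(a)\ge|a-\mathring a|^2$ on $\mathcal A$. The map $\varphi$ has a Lipschitz constant $L$ that depends only on $\Delta$, $\gamma$ and $T$. Let $J$ be the sum of the stage costs of a plan, and let $V=J^*+\Omega(a^*)$.

**Lemma 2.** Let $g\in\mathcal Z$ and $\|\theta_r\|_T\le\kappa\underline\mu$. The following hold with constants that may depend on $\kappa$.

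(i) Every plan with $a\in\mathcal A$ satisfies $J+\Omega(a)\le c_1N\mu^2$.

(ii) If $a\in\mathcal A$ and $e=x-\varphi_x(a)$ satisfies $\|e\|\le\varepsilon\mu$, then (5) is feasible and $V\le c_2\|e\|^2+\Omega(a)$.

(iii) If (5) is feasible, then $\|z-\mathring z\|\le C\sqrt V$.

(iv) If (5) is feasible, then $V-\|z^{0*}-h^0(\theta^*)\|_W^2\le\rho^2V$, where $\rho=1-c/N$ and $c\le1/2$.

*Proof.* (i) The vectors $z^k$ and $h^k(\theta)$ and the blocks of $\theta$ have norm at most $\mu\Delta$. Also, $\|\theta_r\|_T\le\kappa\mu$ and $\Omega(a)\le|a-a_r|^2$.

(ii) Set $z^k=h^k(\theta)+\Phi_ke$. Then $x^0=x-(1-\mu)g_x$ and the dynamics hold. The terminal equality holds because $N\ge\nu$. Since $\|\Phi_ke\|\le\mu\beta$, Proposition 1 gives $z^k\in\mu\mathcal Z$. The stage costs sum to at most $c_2\|e\|^2$, with $c_2=\|W\|\Gamma^2$.

(iii) By (6),

$$z-\mathring z=z^{0*}-h^0(\theta^*)+\varphi(a^*)-\varphi(\mathring a).$$

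Its norm is at most $C\sqrt{J^*}+L\sqrt{\Omega(a^*)}$.

(iv) Let $e^*=x-\varphi_x(a^*)=x^{0*}-h_x^0(\theta^*)$. We first show that

$$V\le CN\|e^*\|^2. \tag{16}$$

If $\|e^*\|\ge\varepsilon\mu^*/4$, which includes the case $\mu^*=0$, this follows from (i). Otherwise, put

$$s=\min\Big\{\frac12,\ \frac{\varepsilon}{4L\sqrt{c_1N}},\ \frac1{4c_2L^2}\Big\},\qquad a_s=(1-s)a^*+s\mathring a\in\mathcal A.$$

The scale $\mu_s$ of $a_s$ is at least $\mu^*/2$. By (i),

$$\|x-\varphi_x(a_s)\|\le\|e^*\|+sL\sqrt{\Omega(a^*)}\le\varepsilon\mu^*/2\le\varepsilon\mu_s.$$

We can therefore apply (ii) to $a_s$. Using $\Omega(a_s)\le(1-s)\Omega(a^*)$ and $\Omega(a^*)\le V$, we obtain

$$V\le2c_2\|e^*\|^2+(2c_2s^2L^2+1-s)\,\Omega(a^*)\le2c_2\|e^*\|^2+(1-s/2)V.$$

Thus $V\le4c_2\|e^*\|^2/s$. Since $1/s\le C\sqrt N$, this proves (16).

The first stage cost is at least $\|e^*\|_Q^2$. By (16), it is at least $(2c/N)V$ for some $c\in(0,1/2]$. Finally, $1-2c/N\le\rho^2$. ∎

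**Proof of Theorem 2.** The shifted optimal plan is feasible at $t+1$. Its stage costs are those of the optimal plan, with the first removed and a zero appended. Its value of $\Omega$ is unchanged, because $\theta^*$, $\theta_r$ and $\mathring\theta$ are all rotated by $\mathcal T$. Lemma 2(iv) gives $V(t+1)\le\rho^2V(t)$. By Lemma 2(iii),

$$\|z(t)-\mathring z(t)\|\le C\rho^t\sqrt{V(0)}.$$

Lemma 2(i) gives $V(0)\le c_1N$. Now let $\underline\mu>0$ and $e_0=x(0)-\mathring x(0)$. If $\|e_0\|\le\varepsilon\underline\mu$, Lemma 2(ii) with $a=\mathring a$ gives $V(0)\le c_2\|e_0\|^2$. Otherwise, $V(0)\le c_1N\|e_0\|^2/(\varepsilon\underline\mu)^2$. This proves (7). ∎

**Proof of Remark 1.** The minimizers exist because the feasible sets are closed and the costs are coercive. The constant $L$ now depends on the bound on $g$. Parts (ii) and (iii) of Lemma 2 are unchanged. The shift gives $V(t+1)\le V(t)$, which together with them proves stability.

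The proof of part (iv) uses part (i) only through $V\le c_1N(\mu^*)^2$. This inequality holds at all times if $c_1$ is replaced by $\max\{1,V(0)/\underline\mu^2\}$. ∎

**Proof of Lemma 1.** (i) We have $p(t)\in(1-\delta)\mathcal Z$, so $\|\partial p(t)\|\le(\|H\|+1)\Delta$. Terms with $|s-t|\ge M_\delta$ therefore do not affect the maximum in (8). This gives $g_M=g_\infty$ for $M\ge M_\delta$.

We omit the subscript $\infty$. The matrix $H\Phi_{j-1}$ is the state part of $\Phi_j$, and $\Phi_\nu=0$. Substitution in (8) then gives $\partial g=0$.

Put $\lambda=1/(1-\delta+m)\le2$ and $\tau=\lambda m\in(0,1)$. Since $(1-\delta)\lambda=1-\tau$, we have $v(t)\in(1-\tau(t))\mathcal Z$. The definition of $m$ gives

$$c_0\|\partial p(t)\|\le m(t),\qquad\eta\le m(t+1)/m(t)\le\eta^{-1}.$$

Moreover,

$$\partial v(t)=\lambda(t)\,\partial p(t)+\lambda(t)\lambda(t+1)\big(m(t+1)-m(t)\big)p_x(t+1).$$

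It follows that

$$\|\partial v(t)\|\le\tau(t)\Big(\frac1{c_0}+2\Delta(\eta^{-1}-1)\Big)\le\frac{\beta}{2\Gamma}\tau(t).$$

As a function of $m$, $\tau$ is increasing and $\tau/m$ is decreasing. Hence $\tau(t-j)\le\eta^{-j}\tau(t)\le2\tau(t)$ for $j\le\min\{\nu,t\}$. Thus $\|g(t)-v(t)\|\le\beta\tau(t)$. Because $\beta\mathbb B\subseteq\mathcal Z$, we conclude that $g(t)\in\mathcal Z$.

(ii) Let $b(t)=\|r(t)-\zeta(t)\|$ and $\bar b(t)=\sup_s\eta^{|s-t|}b(s)$. Then $\bar b(t\pm1)\le2\bar b(t)$. Subadditivity of $\psi$ gives $\psi(r(t))\le1-\delta+b(t)/\beta$, so $\|r(t)-p(t)\|\le2\Delta b(t)/\beta$. Using $\partial\zeta=0$, we obtain in turn

$$\|p(t)-\zeta(t)\|\le Cb(t),\qquad\|\partial p(t)\|\le C\big(b(t)+b(t+1)\big),\qquad0\le m_\infty(t)-\delta/2\le C\bar b(t).$$

The function $m\mapsto1/(1-\delta+m)$ is $4$-Lipschitz for $m\ge\delta/2$. Therefore

$$\|v_\infty(t)-\zeta(t)/(1-\delta/2)\|\le C\bar b(t).$$

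The map $v\mapsto g$ in (8) is linear and leaves trajectories unchanged. It also satisfies

$$\|g(t)\|\le C\max_{0\le j\le\min\{\nu,t\}}\|v(t-j)\|.$$

Applying it to $v_\infty-\zeta/(1-\delta/2)$ proves (9). For (10), note that

$$0\le m_\infty(t)-m_M(t)\le c_0\eta^M\|\partial p\|_\infty\le C\eta^M\|r-\zeta\|_\infty,$$

and apply the same map to $v_M-v_\infty$. ∎

**Proof of Theorem 3.** By Lemma 1(i), Theorems 1(a) and 2 apply, with $\mathring z=(1-\delta/2)g_M=\hat r_\infty$.

The right side of (9) is at most $C\sum_s\eta^{|s-t|}b(s)$. Young's convolution inequality and the triangle inequality give (11). If $r$ is bounded, then for every $n$

$$\sum_{t<n}\bar b(t)^2\le\sum_{s\ge0}b(s)^2\sum_{t<n}\eta^{2|s-t|}\le C\sum_{s<n}b(s)^2+C\sup_sb(s)^2.$$

Dividing by $n$ and taking upper limits gives the mean-square comparison.

For $t\ge M+\nu$, the value $\hat r_M(t)$ is a fixed function of $r(t-M-\nu),\dots,r(t+M)$. This proves the claim on periodicity. ∎

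**Proof of Theorem 4.** Theorem 1(b) gives feasibility and constraint satisfaction. Here $\mathring a=0$ and $\mathring z=g$. For a plan $P$, write $[P]=(J+|a|^2)^{1/2}$. This is the square root of a positive definite quadratic form, so it is homogeneous and subadditive. Let $U(t)=\sqrt{V(t)}$. Lemma 2(ii) with $a=(1,0)$ shows that $\varepsilon\mathbb B\subseteq\mathcal X_N$.

Suppose that $x(t)=(1-\mu)\chi+x^0$ for some vector $\chi$ and some plan $P$ of scale $\mu\le1$ from $x^0$. We claim that

$$U(t)\le[P]+s\sqrt{c_1N},\qquad s=\frac{\|\chi-g_x(t)\|}{\varepsilon\delta}. \tag{17}$$

For $s=0$, the plan $P$ is feasible. For $s\ge1$, the claim follows from Lemma 2(i). For $0<s<1$, put

$$\xi=g_x(t)+\frac{\chi-g_x(t)}s\in(1-\delta)\mathcal X_N+\delta\varepsilon\mathbb B\subseteq\mathcal X_N.$$

Let $P'$ be a plan of scale $1$ from $\xi$. The plan $P+(1-\mu)sP'$ has scale $\mu'=\mu+(1-\mu)s\le1$. Since $\chi=(1-s)g_x(t)+s\xi$, it starts from $x(t)-(1-\mu')g_x(t)$. It is therefore feasible, and (17) follows from $[P']\le\sqrt{c_1N}$.

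At time $0$, apply (17) with $P=0$ and $\chi=x(0)$. At time $t+1$, apply it with $\chi=Hg(t)$ and the shifted optimal plan, for which $[P]\le\rho U(t)$ by Lemma 2(iv). This gives

$$U(0)\le\frac{\sqrt{c_1N}}{\varepsilon\delta}\|x(0)-g_x(0)\|,\qquad U(t+1)\le\rho U(t)+\frac{\sqrt{c_1N}}{\varepsilon\delta}\|\partial g(t)\|.$$

The projection is nonexpansive and fixes $\zeta(t)$. With $b(t)=\|r(t)-\zeta(t)\|$, we thus have

$$\|g(t)-\zeta(t)\|\le b(t),\qquad\|\partial g(t)\|\le\|H\|b(t)+b(t+1).$$

By Lemma 2(iii), $\|z(t)-\zeta(t)\|\le CU(t)+b(t)$. Iterating the recursion and using $\rho\ge1/2$ proves (12). ∎

**Proof of Proposition 2.** Let $\zeta$ have margin $\delta$. By time invariance, it suffices to treat $\zeta(0)$. Apply (8) to the signal that equals $\zeta(t)$ for $t\le M_\delta$ and zero afterwards.

Its defect vanishes except possibly at $t=M_\delta$. Hence $m_\infty(0)=\delta/2$ and $g_\infty(0)=\zeta(0)/(1-\delta/2)$. The admissible trajectory $g_\infty$ vanishes for $t\ge N_\delta$. Its first $N$ values, with $\theta=0$, form a plan of scale $1$. ∎

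**Proof of Theorem 5.** (i) Since $r_x(0)=0$, the state part of $\hat r_\infty(0)$ is zero. For $M\ge M_\delta$, Theorem 3 then gives $z=\hat r_\infty$, and (9) bounds the gain by $C$.

For general $M$, take $N=N_{\delta/2}$. The trajectory $\hat r_\infty$ has margin $\delta/2$, so it lies in $(1-\delta/4)\mathcal Z_N$ by Proposition 2. Feed the signal $\hat r_M$ to the controller of Theorem 4, with parameter $\delta/4$. This uses preview $M$. By (12) and $1-\rho=c/N$,

$$\|z-\hat r_\infty\|_\infty\le CN^{3/2}\delta^{-1}\|\hat r_M-\hat r_\infty\|_\infty.$$

The result follows from (9), (10) and $N\le C\log(2/\delta)$.

(ii) We construct two trajectories that start at the origin and separate slowly. Given inputs with $|u(j)|\le1-\delta$ for $j\ge5$, set $u(2)=u(3)=u(4)=0$ and

$$u(0)=\sum_{j\ge5}(j-1)2^{-j}u(j),\qquad u(1)=-2\sum_{j\ge5}j2^{-j}u(j).$$

Then $|u(0)|\le\frac5{16}(1-\delta)$ and $|u(1)|\le\frac34(1-\delta)$. Formula (14) gives a trajectory with margin $\delta$ and $x(0)=0$.

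Let $k\ge1$ be the largest integer with $k2^k\delta\le1/4$, and put $n=k+5$. Let $\zeta$ be the trajectory obtained from $u(j)=1-\delta$ for all $j\ge5$. Let $\zeta'$ be obtained in the same way after changing $u(n)$ to $-\delta$.

The input of $\zeta-\zeta'$ equals $(n-1)2^{-n}$ at time $0$, $-n2^{1-n}$ at time $1$, and $1$ at time $n$. It vanishes at all other times. The state of $\zeta-\zeta'$ is $(0,-(n-1)2^{-n})$ at time $1$ and

$$\big((n-t+1)2^{t-n-2},\;2^{t-n-1}\big)\quad\text{for }2\le t\le n.$$

It vanishes at all other times. Hence $\|\zeta(t)-\zeta'(t)\|\le2n2^{t-n}$ for all $t$.

Let $r(t)=\zeta'(t)$ for $t\le M+4$ and $r(t)=\zeta(t)$ afterwards. Then

$$\|r-\zeta\|_\infty\le(k+5)2^{M-k}. \tag{18}$$

Consider a controller with preview $M$ and finite gain $G$. On the reference $\zeta'$ it must produce exactly $\zeta'$. Its first five inputs are the same for $r$ and for $\zeta'$. Thus, on the reference $r$, it reaches $x(5)=\zeta'_x(5)$.

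Its trajectory is admissible, so (14) applies and $\omega_j=1-u(5+j)\ge0$. The corresponding numbers for $\zeta'$ are $1+\delta$ at $j=k$ and $\delta$ elsewhere. The state at time $5$ determines both $\sum_j2^{-j}\omega_j$ and $\sum_jj2^{-j}\omega_j$. Therefore

$$\sum_{j\ge0}(j+1-k)2^{-j}\omega_j=2^{-k}+(4-2k)\delta.$$

The terms with $j<k$ are nonpositive, so the left side is at most $4\cdot2^{-k}\sup_j\omega_j$. It follows that

$$\sup_j\omega_j\ge\tfrac14-\tfrac12k2^k\delta+2^k\delta\ge\tfrac18+\delta.$$

Thus $\|z-\zeta\|_\infty\ge1/8$, and (18) gives $G\ge2^{k-M}/(8(k+5))$.

Maximality of $k$ gives $2^k>1/(8(k+1)\delta)$. Also $k+3\le\log_2(2/\delta)$, so $(k+1)(k+5)\le\log_2^2(2/\delta)$. Combining these inequalities proves the bound. ∎
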